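# An Acute No-U-Turn Rule Makes Hamiltonian Descent Optimal under Unknown Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Hamiltonian method for smooth convex optimization that chooses its own integration times. It stops a trajectory when the angle between velocity and displacement reaches a fixed acute value, and restarts from an average of both position and velocity. Let $\rho(u)$ bound the distance from a fixed minimizer to all points with optimality gap at most $u$, and let $\Delta$ bound the initial gap. Given only the smoothness constant $L$, the discretized method reaches accuracy $\varepsilon$ with $O\big(\sqrt L\int_{\varepsilon/2}^{\Delta}\rho(u)u^{-3/2}\,\mathrm du\big)$ oracle calls. For every growth profile with $\rho(u)\ge 8\sqrt{u/L}$, and $\varepsilon\le\Delta/8$, this is optimal among deterministic first-order methods in high dimension, including those that know $\rho$. The angle must be acute: on strongly convex functions, the right-angle test of the No-U-Turn Sampler can wait so long that acceleration is lost. We also show that, with prescribed integration times, restarting at rest from the best point of each trajectory cannot beat the worst-case contraction factor $2/3$ under convexity and quadratic growth.

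## 1 Introduction

Dynamical systems are a productive source of optimization algorithms. A recent line of work draws on Hamiltonian Monte Carlo (HMC) to solve
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and $L$-smooth and is accessed through its values and gradients.

When $f$ is $\alpha$-strongly convex, with condition number $\kappa=L/\alpha$, gradient descent finds an $\varepsilon$-accurate point in $O(\kappa\log(1/\varepsilon))$ steps. Momentum improves this to the optimal $O(\sqrt\kappa\log(1/\varepsilon))$ (Nesterov, 2018). Hamiltonian methods obtain their momentum from the frictionless flow
$$\dot X_t=Y_t,\qquad \dot Y_t=-\nabla f(X_t).\tag{HF}$$
They release a particle from rest, follow (HF) for an *integration time* $T$, select a position and discard the velocity.

Teel et al. (2019) and Scagliotti and Colli Franzone (2022) choose $T$ by watching the trajectory, and their guarantees are not accelerated. Acceleration was proved for Chebyshev times on quadratics (Wang, 2025) and for random times (Fu and Wibisono, 2025). Wang et al. (2026) obtained it deterministically by averaging the positions along the trajectory. In the strongly convex case, all three accelerated schemes use $\alpha$ to set the integration times.

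In sampling, the usual way to avoid this tuning is the No-U-Turn Sampler (NUTS) of Hoffman and Gelman (2014). It stops a trajectory when the velocity makes more than a right angle with the displacement. We ask whether a test of this kind can give optimal rates in optimization. Two things could go wrong. Fast oscillations could trigger the test before momentum has built up in the slow directions, or the test could fire far too late.

### 1.1 Our contributions

Both problems have simple remedies. Early stops do no harm if the velocity is *averaged* instead of discarded, because the inequality behind acceleration survives averaging in phase space (Lemma 2). Late stops cannot occur if the right angle is replaced by any acute angle (Lemma 4). This leads to Algorithm 1, which estimates no curvature and carries only a position and a velocity between iterations.

> **Algorithm 1: Hamiltonian Flow with Turn averaging (HFT)**
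>
> **Input:** $x_0\in\mathbb R^d$, threshold $\theta\in(0,1)$ (for example $1/2$), minimum time $\eta>0$.
>
> Set $Z^{(0)}=(x_0,\mathbf 0)$. For $k=1,2,\dots$:
> 1. Follow (HF) from $Z^{(k-1)}$, writing $Z_t=(X_t,Y_t)$.
> 2. Let $T_k$ be the first time $t\ge\eta$ at which
> $$\langle X_t-X_0,Y_t\rangle\le\theta\,\|X_t-X_0\|\,\|Y_t\|.\tag{Turn}$$
> 3. Set $Z^{(k)}=\frac12Z_{T_k}+\frac1{2T_k}\int_0^{T_k}Z_t\,\mathrm dt$.

We bound the total integration time of HFT (Theorem 1) and the oracle complexity of its discretization (Theorem 4) for convex $L$-smooth functions with bounded sublevel sets. The same algorithm attains every row below, up to constants.

| Growth around a minimizer $x^\star$ | Integration time | Oracle calls |
|---|---|---|
| Quadratic, with constant $\alpha$ | $\alpha^{-1/2}\log(2\Delta/\varepsilon)$ | $\sqrt\kappa\log(2\Delta/\varepsilon)$ |
| Of fixed order $p>2$, with constant $\alpha$ | $\alpha^{-1/p}\varepsilon^{1/p-1/2}$ | $\sqrt L\,\alpha^{-1/p}\varepsilon^{1/p-1/2}$ |
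| Initial sublevel set of radius $R$ | $R/\sqrt\varepsilon$ | $R\sqrt{L/\varepsilon}$ |
| Any profile $\rho$ | $\int_{\varepsilon/2}^\Delta\rho(u)u^{-3/2}\mathrm du$ | $\sqrt L\int_{\varepsilon/2}^\Delta\rho(u)u^{-3/2}\mathrm du$ |

In the last row, each halving of the gap is charged according to the conditioning at that level, with no logarithmic overhead. The conditioning may improve and deteriorate any number of times. Theorem 5 gives a matching lower bound for deterministic methods in high dimension, for every profile with $\rho(u)\ge8\sqrt{u/L}$ and every $\varepsilon\le\Delta/8$.

Two further results explain the design. With $\theta=0$, as in NUTS, one trajectory on a strongly convex function can last $\Omega(\sqrt L/\alpha)$, which is the non-accelerated time scale (Theorem 2). Next, Wang et al. (2026) conjecture that selecting the best point on each trajectory gives a strictly better rate than averaging. Theorem 3 shows that, under their hypotheses, any worst-case advantage vanishes for long trajectories.

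Our guarantees have two main restrictions. The discrete method needs $L$. Also, growth is measured from one minimizer, not from the solution set. In particular, $R$ above may exceed $\|x_0-x^\star\|$, and we prove no linear rate when minimizers are not unique. Other methods already adapt to unknown growth by estimating parameters or searching over schedules; Appendix A discusses them.

## 2 Preliminaries

**Notation.** We fix a minimizer $x^\star$, write $f^\star=f(x^\star)$, and take $\Delta>0$ with $\Delta\ge f(x_0)-f^\star$. A point $x$ is *$\varepsilon$-accurate* if $f(x)-f^\star\le\varepsilon$. A *growth profile* is a function $\rho:(0,\Delta]\to(0,\infty)$ such that $\rho(u)$ and $u/\rho(u)$ are both nondecreasing. Such a function is continuous.

**Assumptions.**

- $\mathsf A_{\rm cvx}$: $f$ is convex.
- $\mathsf A_{L\text{-sm}}$: $\nabla f$ is $L$-Lipschitz.
- $\mathsf A_{\alp\text{-qg}}$: $f(x)-f^\star\ge\frac\alpha2\|x-x^\star\|^2$ for all $x$.
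- $\mathsf A_\rho$: $f(x)-f^\star\le u\le\Delta$ implies $\|x-x^\star\|\le\rho(u)$, where $\rho$ is a growth profile.

Every convex function with bounded sublevel sets satisfies $\mathsf A_\rho$, with $\rho(u)$ the radius of its $u$-sublevel set about $x^\star$. Indeed, convexity gives $\rho(\lambda u)\ge\lambda\rho(u)$ for $\lambda\in(0,1]$. Define
$$\tau(u)=\frac{\rho(u)}{\sqrt u},\qquad I(\varepsilon)=\int_\varepsilon^\Delta\tau(u)\,\frac{\mathrm du}u.$$

We use two facts. Under $\mathsf A_{L\text{-sm}}$, a point at distance $\sqrt{2u/L}$ from $x^\star$ has gap at most $u$. Hence
$$\sqrt2\,\eta\le\tau(u)\qquad\text{whenever }\eta\le1/\sqrt L.\tag1$$
Also, $\rho(v)\ge(v/u)\rho(u)$ for $v\le u$ gives $\int_{u/2}^u\tau(v)\,\mathrm dv/v\ge(2-\sqrt2)\tau(u)$. Therefore
$$\sum_{j\ge0:\;2^{-j}\Delta>\varepsilon}\tau(2^{-j}\Delta)\le\frac{I(\varepsilon/2)}{2-\sqrt2}.\tag2$$

### 2.1 Hamiltonian dynamics

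For a state $z=(x,y)$, define its *energy* and its *virial* by
$$E(z)=f(x)-f^\star+\tfrac12\|y\|^2,\qquad h(z)=\langle x-x^\star,y\rangle.$$
Under $\mathsf A_\rho$, a state with $E(z)\le u\le\Delta$ satisfies
$$\|x-x^\star\|\le\rho(u),\qquad\|y\|\le\sqrt{2u},\qquad|h(z)|\le\sqrt2\,u\,\tau(u).\tag3$$

The next lemma is the key inequality of Wang et al. (2026, Lemma 2), stated for an arbitrary initial velocity.

**Lemma 1.** *Assume $\mathsf A_{\rm cvx}$. Along (HF), the energy is a constant $E$, and $\frac{\mathrm d}{\mathrm dt}h(Z_t)\le\frac32\|Y_t\|^2-E$.*

*Proof.* Conservation follows from the chain rule. By convexity,
$$\tfrac{\mathrm d}{\mathrm dt}h(Z_t)=\|Y_t\|^2-\langle X_t-x^\star,\nabla f(X_t)\rangle\le\|Y_t\|^2-(f(X_t)-f^\star)=\tfrac32\|Y_t\|^2-E.\qquad\blacksquare$$

**Numerical integrator.** With step size $\eta$, we use
$$x_{n+1/2}=x_n+\eta y_n,\qquad x_{n+1}=x_{n+1/2}-\eta^2\nabla f(x_{n+1/2}),\qquad y_{n+1}=\frac{x_{n+1}-x_n}\eta.\tag4$$
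This is Nesterov's update with momentum coefficient one. It shares its position update with the extragradient integrator of Fu and Wibisono (2025), and costs one gradient per step.

## 3 Exact Hamiltonian flow with a turn rule

Throughout Sections 3.1 and 3.2, $f$ satisfies $\mathsf A_{\rm cvx}$, $\mathsf A_{L\text{-sm}}$ and $\mathsf A_\rho$, and $0<\eta\le1/\sqrt L$.

### 3.1 Properties of the phase-space average

Consider a trajectory with energy $E$ on $[0,T]$. Let $\mu$ be the equal mixture of the uniform distribution on $[0,T]$ and the point mass at $T$. Put
$$Z^{\rm mix}=(X^{\rm mix},Y^{\rm mix})=\int Z_t\,\mathrm d\mu(t),\qquad W=\int\|Y_t\|^2\,\mathrm d\mu(t).$$
Wang et al. (2026, Lemma 4) mix an averaged position with the final position. Here the velocity is mixed as well. The first consequence is that Lemma 1 survives the restart, however short the trajectory is.

**Lemma 2.** *For every $T>0$, $\;h(Z^{\rm mix})-h(Z_0)\le T\left(\frac92W-\frac12E\right)$.*

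*Proof.* We have $\int_0^T\|Y_t\|^2\mathrm dt\le2TW$ and $\frac12\le\mu([t,T])\le1$. Lemma 1 gives
$$\int h(Z_t)\,\mathrm d\mu-h(Z_0)=\int_0^T\mu([t,T])\,\tfrac{\mathrm d}{\mathrm dt}h(Z_t)\,\mathrm dt\le3TW-\tfrac12TE.$$
By Cauchy–Schwarz, the path has length at most $T\sqrt{2W}$. The point $X^{\rm mix}$ lies in its convex hull, so
$$h(Z^{\rm mix})-\int h(Z_t)\,\mathrm d\mu=\int\langle X^{\rm mix}-X_t,Y_t\rangle\,\mathrm d\mu\le\sqrt2\,TW.$$
Add the two bounds. $\blacksquare$

The displacement is proportional to the mean velocity. So (Turn) compares exactly the two velocities that are being mixed, and a turn forces a loss of kinetic energy.

**Lemma 3.** *If (Turn) holds at time $T$, then $E-E(Z^{\rm mix})\ge\frac{1-\theta}4W$.*

*Proof.* Let $\bar Y=\frac1T\int_0^TY_t\,\mathrm dt=(X_T-X_0)/T$. Condition (Turn) gives $2\langle\bar Y,Y_T\rangle\le\theta(\|\bar Y\|^2+\|Y_T\|^2)$. Thus
$$\|Y^{\rm mix}\|^2=\tfrac14\|\bar Y+Y_T\|^2\le\tfrac{1+\theta}4\left(\|\bar Y\|^2+\|Y_T\|^2\right)\le\tfrac{1+\theta}2W.$$
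Jensen's inequality and conservation of energy give $f(X^{\rm mix})-f^\star\le E-W/2$. Adding half of the first bound proves the claim. $\blacksquare$

Write $E_k=E(Z^{(k)})$ and $h_k=h(Z^{(k)})$. The two lemmas show that $E_k$ is nonincreasing and that
$$h_k-h_{k-1}\le T_k\left(\frac{18}{1-\theta}(E_{k-1}-E_k)-\frac12E_k\right).\tag5$$
An iteration that loses little energy must therefore lower the virial, which is bounded by (3). It remains to bound the length of a single iteration.

**Lemma 4.** *If $u/2<E_{k-1}\le u\le\Delta$, then $T_k\le18\tau(u)/\theta$.*

*Proof.* Suppose (Turn) fails throughout $[\eta,t]$. On that interval $X_s\ne X_0$ and $\frac{\mathrm d}{\mathrm ds}\|X_s-X_0\|\ge\theta\|Y_s\|$. By (3),
$$\int_\eta^t\|Y_s\|\,\mathrm ds\le\frac{2\rho(u)}\theta,\qquad\int_\eta^t\|Y_s\|^2\,\mathrm ds\le\frac{2\sqrt2\,u\,\tau(u)}\theta.$$
The virial changes by at most $4u\tau(u)$. Integrating Lemma 1 gives
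$$(t-\eta)\frac u2\le\frac{3\sqrt2\,u\,\tau(u)}\theta+4u\,\tau(u).$$
Hence $t-\eta\le16.5\,\tau(u)/\theta$, and (1) completes the proof. $\blacksquare$

### 3.2 Provable minimization under any growth profile

**Theorem 1.** *Assume $\mathsf A_{\rm cvx}$, $\mathsf A_{L\text{-sm}}$ and $\mathsf A_\rho$. Run HFT with $\theta\in(0,1)$ and $0<\eta\le1/\sqrt L$. For every $\varepsilon\in(0,\Delta)$ there is a first index $K$ with $E_K\le\varepsilon$, and*
$$\sum_{k=1}^KT_k\le\frac{1200}{\theta(1-\theta)}\,I(\varepsilon/2).$$
*All iterates from index $K$ on have $\varepsilon$-accurate positions.*

*Proof.* Fix $u\le\Delta$. Consider finitely many consecutive iterations whose initial and final energies all lie in $(u/2,u]$. Together they lose at most $u/2$ in energy and at most $4u\tau(u)$ in virial. Summing (5) and using Lemma 4,
$$\frac u4\sum_kT_k\le4u\,\tau(u)+\frac{18}{1-\theta}\cdot\frac{18\tau(u)}\theta\cdot\frac u2.$$
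Since $\theta(1-\theta)\le1/4$, this yields
$$\sum_kT_k\le\frac{652\,\tau(u)}{\theta(1-\theta)}.\tag6$$
Each $T_k$ is at least $\eta$, so there are only finitely many such iterations. At most one further iteration starts in $(u/2,u]$, and Lemma 4 bounds its length. The iterations starting in this interval therefore take total time at most $700\tau(u)/(\theta(1-\theta))$. Sum over $u=2^{-j}\Delta>\varepsilon$ and apply (2). The last claim holds because $f(x)-f^\star\le E(x,y)$. $\blacksquare$

Evaluating the integral gives the rates in the introduction.

**Corollary 1.** *The profile in Theorem 1 can be chosen so that:*

1. *under $\mathsf A_{\alp\text{-qg}}$, $\;I(\varepsilon/2)=\sqrt{2/\alpha}\,\log(2\Delta/\varepsilon)$;*
2. *if $f(x)-f^\star\ge\alpha\|x-x^\star\|^p$ on the $\Delta$-sublevel set, with $p>2$, then $I(\varepsilon/2)\le\frac{2p}{p-2}\alpha^{-1/p}(2/\varepsilon)^{1/2-1/p}$;*
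3. *if that set has radius $R$ about $x^\star$, then $I(\varepsilon/2)\le R\sqrt{8/\varepsilon}$.*

*Proof.* Take $\rho(u)=\sqrt{2u/\alpha}$, $\rho(u)=(u/\alpha)^{1/p}$ and $\rho(u)=R$, respectively. $\blacksquare$

**Remark 1.** The proofs use only that the new position lies in the convex hull of the path and has value at most $\int f(X_t)\,\mathrm d\mu$. The best point on the path has both properties. If it replaces $X^{\rm mix}$ while $Y^{\rm mix}$ is kept, Theorem 1 holds with convexity weakened to star-convexity, $\langle\nabla f(x),x-x^\star\rangle\ge f(x)-f^\star$.

### 3.3 Limits of two natural alternatives

NUTS checks whether $\langle X_t-X_s,Y_t\rangle$ or $\langle X_t-X_s,Y_s\rangle$ is negative, for certain pairs $s<t$. Even checking all pairs is not enough.

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Whenever $\kappa=L/\alpha\ge\kappa_0$, some $\alpha$-strongly convex, $L$-smooth function, in some finite dimension, has a trajectory from rest such that, for all $0<s<t\le c\sqrt L/\alpha$,*
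$$\langle X_t-X_s,Y_t\rangle>0,\qquad\langle X_t-X_s,Y_s\rangle>0,\qquad\langle X_t-X_0,Y_t\rangle>\frac c{\sqrt\kappa}\|X_t-X_0\|\,\|Y_t\|.$$

The proof is in Appendix B. With $\theta=0$, the first iteration alone exceeds the accelerated time $1/\sqrt\alpha$ by a factor of order $\sqrt\kappa$, whatever point it returns. Taking $\kappa=(c/\theta)^2$ shows that the factor $1/\theta$ in Theorem 1 is necessary as $\theta\to0$.

The second alternative prescribes the integration times and discards the velocity, but selects the position greedily. Let HFmin be the scheme in which $x_k$ minimizes $f$ over the trajectory of duration $T_k$ from $(x_{k-1},\mathbf 0)$.

**Theorem 3.** *Fix $\alpha>0$, times $T_1,\dots,T_K$ and $0<r<(2/3)^K$. In some finite dimension, there are a convex $f$ with locally Lipschitz gradient satisfying $\mathsf A_{\alp\text{-qg}}$, and a point $x_0\ne x^\star$, such that every run of HFmin has $f(x_K)-f^\star\ge r\,(f(x_0)-f^\star)$.*

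The proof is in Appendix C. On the same class, position averaging contracts the gap by $\frac23+\frac2{3\alpha T^2}$ per iteration (Wang et al., 2026, Theorem 1). The conjectured improvement therefore fails for worst-case rates in the limit of long trajectories. At a fixed $T$, we do not exclude an advantage of up to $2/(3\alpha T^2)$ per iteration.

## 4 From exact flow to a discrete-time method

Throughout Sections 4.1 and 4.2, $f$ satisfies $\mathsf A_{\rm cvx}$, $\mathsf A_{L\text{-sm}}$ and $\mathsf A_\rho$, and $0<\eta\le1/\sqrt L$.

### 4.1 Properties of the integrator

With a small correction to the virial, Lemma 1 carries over with the same constants. Define $h_\eta(z)=h(z)+\frac\eta2\|y\|^2$. By (1) and (3), $h_\eta$ varies by at most $4u\tau(u)$ on $\{E\le u\}$.

**Lemma 5.** *The states $z_n=(x_n,y_n)$ of (4) satisfy $E(z_{n+1})\le E(z_n)$ and*
$$h_\eta(z_{n+1})-h_\eta(z_n)\le\eta\left(\tfrac32\|y_{n+1}\|^2-E(z_{n+1})\right).$$

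*Proof.* Let $g=\nabla f(x_{n+1/2})$. Smoothness and convexity give $f(x_{n+1})\le f(v)+\langle g,x_{n+1/2}-v\rangle-\frac{\eta^2}2\|g\|^2$ for every $v$. Equivalently,
$$2\eta^2\left(f(x_{n+1})-f(v)\right)\le\|x_{n+1/2}-v\|^2-\|x_{n+1}-v\|^2.\tag7$$
Taking $v=x_n$ proves the first claim. For the second, take $v=x^\star$ and substitute
$$\|x_{n+1/2}-x^\star\|^2=\|x_n-x^\star\|^2+2\eta h_\eta(z_n),$$
$$\|x_{n+1}-x^\star\|^2=\|x_n-x^\star\|^2+2\eta h_\eta(z_{n+1})-2\eta^2\|y_{n+1}\|^2.\qquad\blacksquare$$

The integrator itself loses energy, so an average can be worse than the endpoint. Algorithm 2 keeps the better of the two. The average can be maintained as a running sum.

> **Algorithm 2: Discretized HFT (dHFT)**
>
> **Input:** initial point, threshold $\theta\in(0,1)$, step size $\eta>0$.
>
> Start at rest and repeat:
> 1. Call the current state $z_0=(x_0,y_0)$, and generate $z_1,z_2,\dots$ by (4).
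> 2. Stop at the first $N\ge2$ with $\langle x_{N-1}-x_0,y_N\rangle\le\theta\,\|x_{N-1}-x_0\|\,\|y_N\|$.
> 3. Form $z^{\rm mix}=\frac12z_N+\frac1{2(N-1)}\sum_{n=1}^{N-1}z_n$.
> 4. Move to whichever of $z^{\rm mix}$ and $z_N$ has the smaller $f(x)+\frac12\|y\|^2$.

**Lemma 6.** *If an iteration of dHFT moves from $z_0$ to $z^+$, and $T=N\eta$, then*
$$h_\eta(z^+)-h_\eta(z_0)\le T\left(\frac{18}{1-\theta}\left(E(z_0)-E(z^+)\right)-\frac12E(z^+)\right).$$

*Proof.* Let $\mu_n$ be the weights in $z^{\rm mix}$, and let $W=\sum_n\mu_n\|y_n\|^2$. The mean of $y_1,\dots,y_{N-1}$ is a positive multiple of $x_{N-1}-x_0$. Since $E(z_n)\le E(z_0)$, the proof of Lemma 3 gives
$$E(z_0)-E(z^+)\ge E(z_0)-E(z^{\rm mix})\ge\tfrac{1-\theta}4W.$$
Next, $\sum_{n=1}^N\|y_n\|^2\le2NW$ and $E(z_n)\ge E(z^+)$. Summing Lemma 5 with any weights in $[\frac12,1]$ therefore gives at most $3TW-\frac12TE(z^+)$. With unit weights, this bounds $h_\eta(z_N)-h_\eta(z_0)$. With the tail sums of $\mu$, it bounds $\sum_n\mu_nh_\eta(z_n)-h_\eta(z_0)$.

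The discrete path has length at most $T\sqrt{2W}$. Arguing as in Lemma 2, and using convexity of $\|y\|^2$, we get $h_\eta(z^{\rm mix})\le\sum_n\mu_nh_\eta(z_n)+\sqrt2\,TW$. For either choice of $z^+$, it follows that $h_\eta(z^+)-h_\eta(z_0)\le T(\frac92W-\frac12E(z^+))$. Substitute the bound on $W$. $\blacksquare$

**Lemma 7.** *Suppose $m$ consecutive steps within one iteration start with energy at most $u\le\Delta$ and end with energy above $u/2$. Then $m\eta\le18\tau(u)/\theta$.*

*Proof.* Remove steps $1$ and $N$ of the iteration, if they are present. The test fails at each remaining step $n$, so
$$\|x_n-x_0\|-\|x_{n-1}-x_0\|\ge\frac{\langle x_{n-1}-x_0,\eta y_n\rangle}{\|x_{n-1}-x_0\|}\ge\theta\eta\|y_n\|.$$
The left sides telescope to at most $2\rho(u)$, because the first and last positions both lie in the $u$-sublevel set. The calculation in Lemma 4, with Lemma 5 in place of Lemma 1, bounds the duration of these steps by $16.5\,\tau(u)/\theta$. The removed steps add at most $2\eta\le\sqrt2\,\tau(u)$. $\blacksquare$

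### 4.2 Provable minimization under any growth profile

**Theorem 4.** *Assume $\mathsf A_{\rm cvx}$, $\mathsf A_{L\text{-sm}}$ and $\mathsf A_\rho$. Run dHFT with $\theta\in(0,1)$ and $0<\eta\le1/\sqrt L$. For every $\varepsilon\in(0,\Delta)$, at most*
$$\frac{1200}{\theta(1-\theta)}\cdot\frac{I(\varepsilon/2)}\eta$$
*integrator steps end with energy above $\varepsilon$. Every later step ends at an $\varepsilon$-accurate position.*

*Proof.* The energy is nonincreasing along the whole run, including at restarts. Fix $u\le\Delta$. The steps that end with energy in $(u/2,u]$ are consecutive. Take any finite initial segment of them, discard its first step, and split the rest into pieces according to the iteration they belong to.

Each piece satisfies Lemma 7. Every piece other than the first and last is a complete iteration, with initial and final energies in $(u/2,u]$. By Lemma 6, the derivation of (6) applies to these complete iterations. The segment thus has duration at most
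$$\eta+\frac{36\tau(u)}\theta+\frac{652\tau(u)}{\theta(1-\theta)}\le\frac{700\tau(u)}{\theta(1-\theta)}.$$
Sum over levels using (2), and divide by $\eta$. $\blacksquare$

Each step uses one gradient, and each iteration uses two function values. With $\theta=1/2$ and $\eta=1/\sqrt L$, the method needs $O(\sqrt L\,I(\varepsilon/2))$ oracle calls.

**Remark 2.** Smoothness enters only through (1) and (7). Inequality (7) also holds for proximal gradient steps on a convex composite objective (Beck and Teboulle, 2009, Lemma 2.3). Theorem 4 therefore extends to such objectives, with $\rho(u)$ replaced by $\max\{\rho(u),\eta\sqrt{2u}\}$.

### 4.3 A matching lower bound

**Theorem 5.** *Let $\rho$ be a growth profile with $\rho(u)\ge8\sqrt{u/L}$ on $(0,\Delta]$, and let $0<\varepsilon\le\Delta/8$. There is an integer $N\ge\sqrt L\,I(4\varepsilon)/192$ with the following property. For every deterministic first-order method on $\mathbb R^{2N}$, some $f$ satisfying $\mathsf A_{\rm cvx}$, $\mathsf A_{L\text{-sm}}$, $\mathsf A_\rho$ and $f(0)-f^\star\le\Delta$ has no $\varepsilon$-accurate point among the method's first $N$ queries.*

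The proof is in Appendix D. Monotonicity of $\rho$ gives $I(\varepsilon/2)-I(4\varepsilon)\le4\sqrt2\,\tau(4\varepsilon)$ and $I(4\varepsilon)\ge(2-\sqrt2)\tau(4\varepsilon)$. Hence $I(\varepsilon/2)\le11\,I(4\varepsilon)$, and Theorems 4 and 5 match up to an absolute constant. By (1), every profile of an $L$-smooth function meets the hypothesis of Theorem 5 after multiplication by $6$.

## 5 Conclusion

A single angle test makes Hamiltonian descent adapt optimally to unknown growth around a minimizer, provided that the angle is acute and the velocity is averaged. Averaging preserves the virial inequality, while each turn removes a fixed fraction of the mean kinetic energy.

Several questions remain. Our constants are large, and we have not tested the method numerically. A particle can coast along a flat set of minimizers without turning, so growth relative to a solution set appears to need an additional rule. Finally, our results concern optimization only. Theorem 2 suggests asking whether NUTS itself can stop too late on strongly log-concave targets.

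## References

- T. Alamo, P. Krupa and D. Limon (2022). Restart of accelerated first-order methods with linear convergence under a quadratic functional growth condition. *IEEE Trans. Automat. Control*.
- C. Bao, L. Chen, J. Li and D. Sun (2026). On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546.
- A. Beck and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*
- Q. Fu and A. Wibisono (2025). Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time.
- C. Guzmán and A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- M. Hoffman and A. Gelman (2014). The No-U-Turn Sampler. *J. Mach. Learn. Res.*
- I. Kuruzov, A. Vyguzov, I. Dorofeev and A. Gasnikov (2026). Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731.
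- G. Lan, Y. Ouyang and Z. Zhang (2023). Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization.
- S. Mitra, V. Srinivasan, X. Wang and A. Wibisono (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
- A. Nemirovski and Y. Nesterov (1985). Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*
- Y. Nesterov (2018). *Lectures on Convex Optimization*. Springer.
- S. Oberdörster (2025). On accelerated mixing of the No-U-turn sampler.
- B. O'Donoghue and E. Candès (2015). Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*
- J. Renegar and B. Grimmer (2022). A simple nearly optimal restart scheme for speeding up first-order methods. *Found. Comput. Math.*
- V. Roulet and A. d'Aspremont (2020). Sharpness, restart, and acceleration. *SIAM J. Optim.*
- A. Scagliotti and P. Colli Franzone (2022). A piecewise conservative method for unconstrained convex optimization. arXiv:2009.11233.
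- A. Taylor, J. Hendrickx and F. Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*
- A. Teel, J. Poveda and J. Le (2019). First-order optimization algorithms with resets and Hamiltonian flows. *IEEE CDC*.
- J.-K. Wang (2025). Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems. arXiv:2402.13988.
- X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson and A. Wibisono (2026). Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260.
- Y. Wu and B. Grimmer (2026). A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502.

# Appendix

## A Additional related works

**Restarts and unknown growth.** Optimal rates under known power growth go back to Nemirovski and Nesterov (1985). Roulet and d'Aspremont (2020) and Renegar and Grimmer (2022) handle unknown parameters by running several schedules, at a logarithmic or polylogarithmic cost. Alamo et al. (2022) and Lan et al. (2023) obtain accelerated linear rates without the growth or strong convexity constant. Wu and Grimmer (2026) remove the logarithmic overhead in sublinear regimes.

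The closest work in scope is Kuruzov et al. (2026), who maintain upper and lower curvature estimates and also prove a lower bound of integral type. We claim no priority for adaptation itself or for integral complexity bounds. Our contribution is to attain the optimal bound for every profile through one fixed geometric test.

**Inner-product tests.** The gradient restart of O'Donoghue and Candès (2015) is as simple as (Turn), but was proposed as a heuristic. Bao et al. (2026) construct strongly convex functions on which it never activates.

**Sampling.** Mitra et al. (2026) use an averaging inequality to prove accelerated mixing for HMC with random, non-adaptive integration times. Oberdörster (2025) studies when NUTS accelerates on Gaussian targets, where the obstacle is stopping early. The obstacle in Theorem 2 is stopping late.

## B Lower bound for the right-angle test

We prove Theorem 2 by building a trajectory for a nearly singular quadratic. We then alter the function away from the trajectory to make it strongly convex.

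For a probability measure $\nu=\sum_i\nu_i\delta_{\omega_i}$ on $(0,\infty)$, put $A=\operatorname{diag}(\omega_i^2)$ and $q(x)=\frac12\langle x,Ax\rangle$. One trajectory from rest for $q$ is
$$(X_t)_i=\frac{\sqrt{\nu_i}}{\omega_i}\cos(\omega_it),\qquad(Y_t)_i=-\sqrt{\nu_i}\sin(\omega_it).\tag8$$
Inner products of chords and velocities are integrals against $\nu$. We first evaluate them for the uniform measure on $(0,1]$. For $0\le s\le t$, write $a=(t+s)/2$, $b=(t-s)/2$ and $D=X_t-X_s$.

**Step 1: there are no U-turns.** With $\operatorname{Si}(x)=\int_0^x\frac{\sin v}v\,\mathrm dv$, the product-to-sum formulas give
$$2\langle D,Y_t\rangle=\operatorname{Si}(t+s)+\operatorname{Si}(t-s)-\operatorname{Si}(2t),$$
$$2\langle D,Y_s\rangle=\operatorname{Si}(2s)+\operatorname{Si}(t-s)-\operatorname{Si}(t+s).$$
We claim that $\operatorname{Si}(x)>\sin x$ for $x>0$. For $x\le\pi$, this holds because $\sin v/v$ is decreasing. For $x>\pi$, integration by parts gives
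$$\operatorname{Si}(x)\ge\int_0^\pi\frac{1-\cos v}{v^2}\,\mathrm dv\ge\frac\pi2-\frac{\pi^3}{72}>1.$$
Thus $\operatorname{Si}(x)/x$ is strictly decreasing, so $\operatorname{Si}$ is strictly subadditive. Both inner products are positive for $0<s<t$, and the first is also positive for $s=0<t$.

For $s=0$, the cosine of the angle between $D$ and $Y_t$ tends to $1$ as $t\to0$. Moreover, $\|Y_t\|\le1$, $\|D\|^2\le t\int_0^\infty(1-\cos v)^2v^{-2}\,\mathrm dv$, and $\langle D,Y_t\rangle\to\pi/4$ as $t\to\infty$. The cosine is therefore at least $c_1/\sqrt{1+t}$ for an absolute $c_1>0$.

**Step 2: chords see substantial curvature.** For $\lambda>0$, the set
$$\{\omega\in[0,1]:|\sin\omega\lambda|\le\min(\lambda,1)/32\}$$
has measure at most $1/4$. For $\lambda\le1$, use $\sin\omega\lambda\ge2\omega\lambda/\pi$. For $\lambda\ge1$, the set lies in at most $\lambda/\pi+2$ intervals of length $\pi/(32\lambda)$. Consequently,
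$$\langle D,AD\rangle=4\int_0^1\sin^2(\omega a)\sin^2(\omega b)\,\mathrm d\omega\ge2\cdot32^{-4}\min(a,1)^2\min(b,1)^2.$$
On the other hand,
$$\|D\|^2=4\int_0^1\frac{\sin^2(\omega a)\sin^2(\omega b)}{\omega^2}\,\mathrm d\omega\le4\min(a,1)^2\min(b^2,\pi b/2).$$
For a horizon $T_*\ge1$ and $s\le t\le T_*$, we obtain $\langle D,AD\rangle\ge2\beta\|D\|^2$. Here $\beta=c_2/T_*$, with an absolute $c_2\in(0,1]$.

**Step 3: passing to finite dimension.** Let $S(v)=\sin v/v$, with $S(0)=1$. As elements of $L^2(\nu)$, the vectors $-D/(2ab)$ and $-Y_t/t$ are $\omega S(\omega a)S(\omega b)$ and $\omega S(\omega t)$. These expressions extend continuously to the compact triangle $0\le s\le t\le T_*$, and have positive norms there. The normalized inner products of Step 1 are positive on the whole triangle, since in the remaining boundary cases they are integrals of squares.

Riemann sums converge uniformly for all these integrands. So the uniform measure on $\{1/d,2/d,\dots,1\}$, for large $d$, retains the strict inequalities of Step 1 on $[0,T_*]$. It also satisfies the cosine bound with $c_1/2$, and
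$$\langle D,AD\rangle\ge\beta\|D\|^2.\tag9$$

**Step 4: a strongly convex extension.** We use an interpolation construction in the spirit of Taylor et al. (2017). Let $P_t=(\mathrm I-A/2)X_t$ and $Q(p)=\frac12\langle p,A(\mathrm I-A/2)^{-1}p\rangle$, so that $\nabla Q(P_t)=AX_t$. Since $0\preceq A\preceq\mathrm I$, inequality (9) gives, for all $s,t\in[0,T_*]$,
$$Q(P_s)-Q(P_t)-\langle AX_t,P_s-P_t\rangle=\tfrac12\langle D,A(\mathrm I-A/2)D\rangle\ge\tfrac\beta4\|P_s-P_t\|^2.$$
Define
$$F(p)=\max_{t\in[0,T_*]}\left\{Q(P_t)+\langle AX_t,p-P_t\rangle+\tfrac\beta4\|p-P_t\|^2\right\},\qquad f(x)=\min_p\left\{F(p)+\|x-p\|^2\right\}.$$
The term indexed by $t$ is active at $P_t$. Hence $2(X_t-P_t)=AX_t\in\partial F(P_t)$, which gives $\nabla f(X_t)=AX_t$. So (8) solves (HF) for $f$ on $[0,T_*]$.

The function $F$ is $(\beta/2)$-strongly convex. Its Moreau envelope $f$ is therefore $2$-smooth and strongly convex with constant $(2/\beta+1/2)^{-1}\ge\beta/3$. For $\kappa\ge6/c_2$, take $T_*=c_2\kappa/6$. This proves the theorem for $L=2$, and rescaling $f$ gives every $L$. $\blacksquare$

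## C Lower bound for HFmin

We prove Theorem 3.

**Step 1: one trajectory.** Fix $T,b>0$ and $0<r_1<2/3$. We construct a smooth convex $F$ with $F(0)=0$ and $F(w)\ge\frac{b^2}2\|w\|^2$. It has a trajectory from rest along which $F$ stays above $r_1$ times its positive initial value until time $T$.

If $\nu$ has density $1/(\omega\log B)$ on $[b,Bb]$, then for $t>0$,
$$\frac12\int\cos^2(\omega t)\,\mathrm d\nu=\frac14+\frac1{4\log B}\int_{2bt}^{2Bbt}\frac{\cos v}v\,\mathrm dv\ge\frac14-\frac1{2\log B}.$$
The inequality holds because the integrand is positive below $\pi/2$, and its integral over any subinterval of $[\pi/2,\infty)$ is at least $-4/\pi$. Given $0<m<1/4$, choose $B$ large and approximate $\nu$ by a finitely supported measure. The trajectory (8) then has $q(X_0)=1/2$ and $q(X_t)\ge m$ on $[0,T]$.

For $M>2$, define $\phi(0)=0$ and $\phi'(s)=\max\{2s,\min(2\sqrt m,Ms)\}$. The function $F=\phi(\sqrt q)$ is convex and smooth, and $F\ge q$. On $\{q\ge m\}$ it equals $q+m(1-2/M)$ and has the same gradient as $q$. So (8) is also a trajectory for $F$, and
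$$\min_{t\le T}\frac{F(X_t)}{F(X_0)}\ge\frac{2m-2m/M}{1/2+m-2m/M}.$$
The right side tends to $2/3$ as $m\to1/4$ and $M\to\infty$. Finally, the rescaling $F\mapsto\lambda^2F(\cdot/\lambda)$ preserves times and growth. It lets us prescribe any positive minimum value along the trajectory.

**Step 2: adding an iteration.** We induct on $K$; the case $K=0$ is trivial. Choose positive $r_1<2/3$ and $r_2<(2/3)^{K-1}$ with $r_1r_2>r$. Let $(G,x_0)$ be an instance for the times $T_2,\dots,T_K$, ratio $r_2$ and growth constant $2\alpha$. Normalize it so that $\min G=G(0)=0$. Every trajectory in its runs stays in $\{G\ge g\}$, where $g=r_2G(x_0)>0$.

For large $n$, Step 1 gives $F_n(w)\ge n\|w\|^2$ and a trajectory of duration $T_1$ with ratio at least $r_1$ and minimum value $G(x_0)+2/n$. Let $\psi_n$ be the convex $C^1$ function that equals $0$ below $-1/n$, equals the identity above $1/n$, and is quadratic in between. Set
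$$f_n(w,x)=G(x)+\psi_n\big(F_n(w)-G(x)\big).$$
This is a convex nondecreasing function of $(F_n,G)$, so it is convex. Its gradient is locally Lipschitz. Since $\psi_n'(0)=1/2$, we have $f_n\ge\psi_n(0)+(F_n+G)/2$. Thus $f_n$ satisfies $\mathsf A_{\alp\text{-qg}}$ for $n\ge\alpha$, with minimum value $\psi_n(0)\to0$.

Start $w$ at the initial point from Step 1 and $x$ at $x_0$. During the first iteration $f_n=F_n$ near the trajectory, so $x$ does not move. The iteration ends with $F_n(w)=G(x_0)+2/n$.

**Step 3: later iterations follow $G$.** Consider a later trajectory $(w_t,x_t)$ from rest. Suppose that, as $n\to\infty$, its initial $x$ converges to the corresponding point of a run for $G$, and its initial value of $\psi_n(F_n-G)$ tends to zero. Put
$$\lambda_t=\psi_n'(F_n-G)\in[0,1],\qquad e_t=\tfrac12\|\dot w_t\|^2+\psi_n(F_n-G).$$
The equations of motion are $\ddot w=-\lambda\nabla F_n$ and $\ddot x=-(1-\lambda)\nabla G$. They give $\dot e=-\lambda\langle\nabla G,\dot x\rangle$. Since $f_n\ge\max(F_n,G)$, conservation of energy bounds $x$, $\dot x$, $\dot w$ and $\sqrt n\,w$ uniformly in $n$. In particular $\dot e\le C\lambda$, where $C$ denotes constants independent of $n$.

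While $G(x_t)\ge g/2$, the condition $\lambda_t>0$ implies $F_n(w_t)\ge g/4$ for large $n$. Convexity then gives $\frac{\mathrm d}{\mathrm dt}\langle w,\dot w\rangle\le2e-\lambda g/4$. Hence
$$\int_0^t\lambda_s\,\mathrm ds\le C\int_0^te_s\,\mathrm ds+\frac C{\sqrt n},\qquad e_t\le e_0+C\int_0^te_s\,\mathrm ds+\frac C{\sqrt n}.$$
By Grönwall's inequality, $e_t$ and $\int_0^t\lambda_s\,\mathrm ds$ tend to zero uniformly. A second application shows that $x_t$ converges uniformly to the trajectory for $G$. That trajectory stays in $\{G\ge g\}$, so the condition $G(x_t)\ge g/2$ holds throughout for large $n$.

It follows that $f_n(w_t,x_t)$ converges uniformly to the value of $G$ along its own trajectory. Along a subsequence, the selected minimizing times converge to a minimizing time for $G$. The suppositions of this step then hold for the next iteration.

Every sequence of runs therefore has a subsequence whose final values converge to at least $r_2G(x_0)$. The initial values are at most $(G(x_0)+2/n)/r_1$. Since $r_1r_2>r$, the function $f_n$ has the required property for large $n$. $\blacksquare$

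## D Lower bound for first-order methods

We prove Theorem 5 with a resisting oracle for a smoothed maximum, as in Guzmán and Nemirovski (2015). The construction uses several levels at once, selected by a standard discretization of quasi-concave functions.

**Step 1: selecting levels.** Let $u_0=\Delta$. Given $u_j$, let $u_{j+1}$ be the largest $u\in[4\varepsilon,u_j]$ with
$$\rho(u)\le\frac{\rho(u_j)}2\qquad\text{and}\qquad\frac u{\rho(u)}\le\frac{u_j}{2\rho(u_j)}.\tag{10}$$
Stop at $u_J$ if there is none. Multiplying the two inequalities gives $u_{j+1}\le u_j/4$.

Let $[a,b]$ be one of the intervals $[u_{j+1},u_j]$ or $[4\varepsilon,u_J]$. By construction, either $\rho(b)\le2\rho(a)$ or $\rho(a)/a\le2\rho(b)/b$. The integral $\int_a^b\rho(u)u^{-3/2}\mathrm du$ is at most $4\tau(a)$ in the first case and at most $4\tau(b)$ in the second. Thus
$$I(4\varepsilon)\le8\sum_j\tau(u_j)+4\tau(4\varepsilon).$$
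Replacing the list by the single level $4\varepsilon$ if necessary, we may assume $\sum_j\tau(u_j)\ge I(4\varepsilon)/12$.

**Step 2: the function.** Give level $j$ a block of $m_j=\lfloor\sqrt L\,\tau(u_j)/8\rfloor$ consecutive indices. The hypothesis on $\rho$ gives $m_j\ge\sqrt L\,\tau(u_j)/16$. So $N=\sum_jm_j$ is as large as claimed.

For the indices $i$ in block $j$, set $a_i^2=Lu_j/(2m_j)$. Let $v_i$ start at $u_j$ and decrease in steps of $u_j/(2m_j)$. Then
$$v_i-a_i^2/L\ge2\varepsilon,\qquad v_i-a_i^2/L\ge v_l\quad\text{for all }l>i.\tag{11}$$
For orthonormal vectors $e_1,\dots,e_N$, to be chosen later, define the box $\mathcal B=\{\sum_is_ie_i:0\le s_i\le v_i/a_i\}$. Also define the finite, convex, nondecreasing function
$$\varphi(s)=\sup_{0<u\le\Delta}u\max\{6s/\rho(u)-1,0\}.$$
Put
$$F(p)=\max\Big\{\max_i\big(v_i-a_i\langle e_i,p\rangle\big),\ \varphi(\operatorname{dist}(p,\mathcal B))\Big\},\qquad f(x)=\min_p\Big\{F(p)+\tfrac L2\|x-p\|^2\Big\}.$$
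Then $f$ is convex and $L$-smooth. Its minimum value is $0$, attained at $x^\star=\sum_i(v_i/a_i)e_i$, and $f(0)\le v_1\le\Delta$.

**Step 3: growth.** Suppose $f(x)\le u\le\Delta$. Let $p$ attain the minimum defining $f(x)$, and let $p'$ be its projection onto $\mathcal B$. Then $\|x-p\|\le\sqrt{2u/L}\le\rho(u)/3$. Since $F(p)\le u$, we also have $\|p-p'\|\le\rho(u)/3$ and
$$0\le\langle e_i,x^\star-p'\rangle\le\min(u,v_i)/a_i.$$
The sum of $a_i^{-2}$ over block $j$ is at most $\rho(u_j)^2/(32u_j^2)$. Therefore
$$\|x^\star-p'\|^2\le\frac1{32}\sum_j\rho(u_j)^2\min(1,u/u_j)^2\le\frac{\rho(u)^2}{12}.$$
For the last step, split the sum according to whether $u_j\le u$. By (10), each part is dominated by a geometric series with ratio $1/4$ and largest term $\rho(u)^2$. The three distances add up to at most $\rho(u)$, which proves $\mathsf A_\rho$.

**Step 4: each query reveals one direction.** Let $F_i$ and $\mathcal B_i$ be defined like $F$ and $\mathcal B$, using only the indices up to $i$. Suppose $x$ is orthogonal to $e_i,\dots,e_N$, and let $p$ minimize $F_i(p)+\frac L2\|x-p\|^2$. Then $L(x-p)$ is a convex combination of subgradients of the terms of $F_i$ that are active at $p$.

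If $\langle e_i,p\rangle>0$, every subgradient of the distance term has a nonnegative $e_i$-component. This gives $\langle e_i,p\rangle\le a_i/L$, and so $F_i(p)\ge v_i-a_i^2/L\ge2\varepsilon$.

The distance term can thus be active only if $p\notin\mathcal B_i$. Its subgradients are then nonnegative multiples of $p-\Pi_{\mathcal B_i}p$. Taking $e_l$-components in the optimality condition gives $\langle e_l,p\rangle=0$ for $l>i$.

Hence $p$ has the same projection onto $\mathcal B$ as onto $\mathcal B_i$. By (11), the omitted affine terms are at most $F_i(p)$. So $F(p)=F_i(p)$ and $L(x-p)\in\partial F(p)$. We conclude that $f(x)\ge2\varepsilon$, and that $f(x)$ and $\nabla f(x)$ are determined by $x$ and $e_1,\dots,e_i$.

After the method's $i$-th query, choose $e_i$ orthogonal to all queries so far and to $e_1,\dots,e_{i-1}$. This is possible in $\mathbb R^{2N}$. Answer using the Moreau envelope of $F_i$. All answers agree with the final $f$, and each of the first $N$ queries has gap at least $2\varepsilon$. $\blacksquare$
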